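# Boosting with Restricted Step Sizes: A Necessary and Sufficient Condition for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which step-size restrictions make boosting converge for all smooth convex losses. In round $k$, boosting adds a weak learner whose coefficient is found by line search over $[-h_k,h_k]$. Zhang and Yu (2005) proved convergence and consistency when $\sum_k h_k=\infty$ and $\sum_k h_k^2<\infty$. Since line search never increases the risk, it has been unclear whether anything like the second condition is needed. Let $H_k=h_0+\dots+h_{k-1}$. For nonincreasing caps $h_k$, we prove that boosting converges for every smooth convex loss, distribution and bounded class of weak learners if and only if
$$H_k\to\infty\qquad\text{and}\qquad\sum_{k\ge1}H_k^{-2}=\infty .$$
The criterion is the same for greedy and gradient selection, and it is already necessary for the Huber loss and for the squared hinge loss. For $h_k\asymp k^{-1/2}$, the worst-case error after $n$ rounds is $\Theta(1/\log n)$. For the logistic loss, greedy boosting with $h_k=(k+1)^{-\beta}$ can fail for every $0\le\beta<1/2$, on a class of pseudo-dimension at most three. Finally, no schedule of multiplicative shrinkage factors can replace the caps.

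## 1 Introduction

Boosting builds a predictor by adding one weak learner at a time [1], and it can be viewed as coordinate descent on a convex risk [2, 3]. The class of weak learners is usually infinite, and the coefficients of the iterates need not stay bounded. A small gain along every single weak learner therefore does not imply that the predictor is nearly optimal. The standard remedy is to keep the steps small.

**Boosting with Restricted Step Sizes.** Zhang and Yu [4] confine the $k$-th line search to $[-h_k,h_k]$. For general smooth convex losses, they prove convergence of the risk, and consistency under early stopping, provided that
$$\sum_k h_k=\infty,\qquad \sum_k h_k^2<\infty. \tag{1}$$
Their rule is motivated by Friedman's shrinkage [2], which multiplies the unrestricted step by a small factor.

**Boosting with Particular Losses.** Some problems need no restriction. This holds for least squares [11] and for AdaBoost with binary weak learners [5, 6, 7]. Related guarantees cover the logistic loss [8] and strongly convex risks [9]. These results use properties beyond smoothness. For nonsmooth losses, boosting can fail even in finite dimensions [10].

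**Greedy Approximation.** Gradient selection with exact line search converges in $L_p$ [12], while greedy selection can diverge in a specially constructed smooth Banach space [13]. If the coefficients are prescribed in advance, condition (1) suffices in a Hilbert space [14, 15], and its exponent 2 cannot be raised [15]. A prescribed step can overshoot and increase the error, so that negative result does not apply to line search.

**Motivation.** In [4], square summability pays for a second-order error of size $h_k^2$ in each round. An algorithm with line search never takes a harmful step, so this payment might be an artifact of the proof. Zhang and Yu discuss relaxations for certain formulations [4, Section A.3], but to our knowledge the general question has remained open:

*Does boosting with a smooth convex loss need small steps? If so, exactly how small must they be?*

**Table 1.** Convergence guarantees and counterexamples. Theorem 2 concerns nonincreasing caps.

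| Reference | Loss | Step rule | Always converges | Can fail |
|---|---|---|---|---|
| Zhang and Yu [4] | Smooth convex | Caps $h_k$ | Condition (1) | — |
| **Theorems 1, 2** | Smooth convex | Caps $h_k$ | $H_k\to\infty$, $\sum H_k^{-2}=\infty$ | In all other cases |
| **Theorems 1, 3** | Logistic | Caps $(k+1)^{-\beta}$, greedy selection | $1/2\le\beta\le1$ | $0\le\beta<1/2$ |
| **Theorem 4** | Squared hinge | Shrinkage, gradient selection | — | Every schedule |

**Contributions.** Our results are as follows.

- We characterize the nonincreasing caps that guarantee convergence. For example, caps of order $k^{-1/2}(\log k)^a$ work exactly when $a\le1/2$. Thus (1) is not necessary, but neither a small constant cap nor $h_k\to0$ is sufficient. For greedy selection, the same criterion characterizes when the early-stopping consistency guarantee holds.
- For $h_k=(k+1)^{-\beta}$ with $0\le\beta<2/3$, we determine the worst-case error up to constants.
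- For the logistic loss, we show that the critical exponent is again $1/2$ under greedy selection. Gradient selection converges with any bounded nonsummable caps.
- We show that no shrinkage schedule guarantees convergence for all smooth losses.

**Comparison with related work.** Our upper bound refines a recursion of the kind used in [4, 5, 7], and the main contribution is the matching lower bound. Turning a residual slowly through infinitely many directions at summable cost is a known way to defeat weak greedy algorithms [16] and alternating projections [17]. Here the algorithm chooses exactly, the loss is fixed, and the steps are capped. We add two mechanisms that force the desired choice in round $k$ at a cost of only $O(H_k^{-2})$ in risk.

**Notations.** We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$, and $\mathbf 1_A$ is the indicator of $A$. For random variables, $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|=\langle a,a\rangle^{1/2}$. The relation $a\asymp b$ means equality up to positive constant factors.

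## 2 Problem Formulation

A *problem* consists of a loss $\ell$, a distribution of $(X,Y)$ and a class $\mathcal G$ of weak learners. The risk is $R(f)=\mathbb E\,\ell(Y,f(X))$.

**Assumption 1.** Every $g\in\mathcal G$ is measurable and satisfies $|g|\le1$.

**Assumption 2.** Each $\ell(y,\cdot)$ is nonnegative and convex, with a 1-Lipschitz derivative $\ell'$. Moreover, $R(0)<\infty$.

Both assumptions hold throughout. We use three standard losses:

- the logistic loss $\ln(1+e^{-yf})$;
- the squared hinge loss $\frac12(1-yf)_+^2$, called modified least squares in [4];
- the Huber loss $\operatorname{hub}(f-y)$, where $\operatorname{hub}(s)=s^2/2$ for $|s|\le1$ and $|s|-1/2$ otherwise.

For $f\in\operatorname{span}\mathcal G$, let $\|f\|_1$ be the infimum of $\sum_i|a_i|$ over finite representations $f=\sum_i a_ig_i$. The *slope* of $g$ at $f$ is $D(f,g)=-\mathbb E[\ell'(Y,f(X))g(X)]$. The *gain* of a step $\alpha g$ is $R(f)-R(f+\alpha g)$. Smoothness and convexity give
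$$\alpha D(f,g)-\alpha^2/2\ \le\ R(f)-R(f+\alpha g)\ \le\ \alpha D(f,g),\qquad g\in\mathcal G. \tag{2}$$

**Roadmap.** Section 3 states the algorithm and proves sufficiency. Section 4 proves necessity. Sections 5 and 6 treat the logistic loss and shrinkage.

## 3 General Smooth Losses

### 3.1 Restricted Boosting Algorithm

> **Algorithm 1.** *Input:* caps $h_0,h_1,\ldots>0$ and a selection rule. Set $f_0=0$.
>
> For $k=0,1,\dots$, set $f_{k+1}=f_k+\alpha_kg_k$, where:
>
> - *Greedy rule* [4]: $(\alpha_k,g_k)$ minimizes $R(f_k+\alpha g)$ over $|\alpha|\le h_k$ and $g\in\mathcal G$.
> - *Gradient rule* [3]: $g_k$ maximizes $|D(f_k,g)|$ over $\mathcal G$, and $\alpha_k$ minimizes $R(f_k+\alpha g_k)$ over $|\alpha|\le h_k$.

A *run* is any sequence obeying the chosen rule. It *converges* if $R(f_k)\to\inf_{\operatorname{span}\mathcal G}R$. The required optimizers exist in all our counterexamples. With $H_k=\sum_{i<k}h_i$, our criterion is
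$$H_k\to\infty\qquad\text{and}\qquad\sum_{k\ge1}H_k^{-2}=\infty. \tag{3}$$
Condition (1) implies (3), because $H_k^2\le k\sum_ih_i^2$.

### 3.2 Convergence Analysis for Algorithm 1

**Lemma 1 (Two Regimes).** *Let $(h_k)$ be nonincreasing with $H_k\to\infty$, and let $S_k=B+H_k$ with $B>0$.*

1. *If $\sum H_k^{-2}=\infty$, then $\sum\min\{S_k^{-2},h_k/S_k\}=\infty$.*
2. *If $\sum H_k^{-2}<\infty$, then $h_kH_k\to\infty$.*

**Theorem 1 (Upper Bound).** *Let $B,\Delta>0$, and suppose that $\|\bar f\|_1\le B$ and $R(0)-R(\bar f)\le\Delta$. Put $S_k=B+H_k$. For arbitrary caps and either rule,*
$$R(f_n)-R(\bar f)\le 2\Big(\sum_{k<n}\min\Big\{\frac1{S_k^2},\frac{h_k}{\Delta S_k}\Big\}\Big)^{-1}. \tag{4}$$
*In particular, every run with nonincreasing caps satisfying (3) converges.*

*Proof Sketch.* If the gap to $\bar f$ is $\varepsilon$, some weak learner has absolute slope at least $\varepsilon/S_k$. Testing a step of length $\min\{h_k,\varepsilon/S_k\}$ in (2) gives a recursion for the gap. Appendix A contains both proofs.

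**Remark 1.** The proof uses only convexity and (2). It therefore also applies to the logarithm of the exponential risk, which is how [4] treats that loss.

## 4 Lower Bound

Theorem 1 guarantees a gain of order $S_k^{-2}$ per round when the caps are large. We construct a problem on which the algorithm takes long steps and gains no more than this.

**Proposition 1 (Hard Huber Problems).** *Let $n\le\infty$ and $B\ge10^4$. Let $1\ge u_0\ge u_1\ge\dots>0$ satisfy $u_{k+1}\ge0.9u_k$, and put $S_k=B+\sum_{i<k}u_i$. Suppose that $0<\rho\le1/4$ and*
$$10^{12}\rho^2\le\min\Big\{\inf_{k\le n}u_kS_k,\ \Big(\sum_{k\le n}S_k^{-2}\Big)^{-1}\Big\}. \tag{5}$$
*Then there is a Huber problem with $|Y|\le3$ and countable $\mathcal G$ such that:*

1. *Some $f^*=\frac B2(g^++g^-)$ with $g^\pm\in\mathcal G$ minimizes $R$ over all measurable functions.*
2. *Under either rule and any caps $h_k\in[u_k,\infty]$, the iterates $f_k$, $k\le n$, are unique and satisfy $R(f_k)-R(f^*)\ge0.08\rho^2$.*

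*Proof Sketch.* The input space has three regions. The *carrier* holds nearly all the excess risk, and step $k$ turns its residual by an angle $O(u_k/S_k)$. On the other two regions, the conditional risk is flat on one side of a threshold and quadratic on the other.

On the *key* region, step $k-1$ pushes a set of points slightly onto the quadratic side. This gives learner $k$ the largest slope. On the *lock* region, it makes room for learner $k$ alone to move forward. Any other useful step meets constant curvature and has a small gain. Both regions are reused in every round, so they can have constant probability. The full argument is in Appendix B.

**Theorem 2 (Exact Criterion).** *Fix finite nonincreasing caps and either rule. The following are equivalent:*

- *(a) Condition (3) holds.*
- *(b) Every run on every problem converges.*
- *(c) Every run on every Huber problem converges.*
- *(d) Every run on every squared hinge problem converges.*

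*Moreover, suppose that $H_k\to\infty$ and $\sum H_k^{-2}<\infty$. Then the excess Huber risk can stay at least $1/200$ forever. For the squared hinge loss, the classification error can stay bounded away from the Bayes error, although $\operatorname{span}\mathcal G$ contains a Bayes predictor.*

*Proof Sketch.* We replace the caps by a slowly varying minorant and apply Proposition 1 with large $B$. For the squared hinge loss, a finite initial phase brings the predictor to the starting state of the construction. See Appendix B.3.

The construction also gives tight rates.

**Corollary 1 (Rates).** *Fix $B\ge10^4$, either rule, and $h_k=(k+1)^{-\beta}$. Let $e_n$ be the supremum of $R(f_n)-R(\bar f)$ over all problems, runs and $\bar f$ with $\|\bar f\|_1\le B$ and $R(0)-R(\bar f)\le1$. With constants depending on $B$ and $\beta$,*
$$e_n\asymp\begin{cases}1,&0\le\beta<1/2,\\ 1/\log n,&\beta=1/2,\\ n^{1-2\beta},&1/2<\beta<2/3.\end{cases}$$

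For the statistical version, let $\hat f_k$ be the iterates on an i.i.d. sample of size $n$. Let $\mathfrak R_n=\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_i\sigma_ig(X_i)|$ be the Rademacher complexity. Following [4, Theorem 3.1], call the caps *consistent* if
$$\mathbb ER(\hat f_{k_n})\to\inf_{\operatorname{span}\mathcal G}R$$
whenever $\mathcal G$ is countable, $\ell(Y,0)$ is bounded, $k_n\to\infty$ and $(1+H_{k_n})^2\mathfrak R_n\to0$.

**Corollary 2 (Early Stopping).** *Finite nonincreasing caps are consistent for the greedy rule if and only if (3) holds.*

## 5 Logistic Loss

The logistic loss has no flat part, and a short step barely changes its curvature. The previous construction therefore does not apply, and the two selection rules behave differently.

**Theorem 3 (Logistic Boosting).** *Consider the logistic loss.*

1. *Let $h_k=(k+1)^{-\beta}$ with $0\le\beta<1/2$. There is a problem, with $\mathcal G$ of pseudo-dimension at most three, on which no greedy run converges.*
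2. *If the caps are bounded and $\sum h_k=\infty$, every gradient run on every problem converges.*

*Proof Sketch.* For part 1, we use a chain of cells with random labels. A pair of learners passes excess risk from each cell to the next, removing a small fraction of it. These learners also oscillate on the first of the two cells. Oscillation is almost free while that cell has a large error, because the loss is then almost linear. Afterwards it is costly, and this blocks the return of the excess risk when $\beta<1/2$. Both parts are proved in Appendix C.

## 6 Shrinkage

Boosting with shrinkage selects $g_k$ by the gradient rule and finds an unrestricted minimizer $\alpha_k^*$ of $R(f_k+\alpha g_k)$. It then takes $\alpha_k=\nu_k\alpha_k^*$ for a given factor $\nu_k$.

**Theorem 4 (No Safe Shrinkage Schedule).** *For every sequence $\nu_k\in(0,1)$, there is a squared hinge problem on which boosting with shrinkage does not converge.*

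*Proof Sketch.* A flat part of the loss allows $\alpha_k^*$ to be arbitrarily large. A factor chosen in advance therefore gives no control of $\|f_k\|_1$. Appendix D gives the construction.

## 7 Conclusion

For nonincreasing caps, boosting converges on all smooth convex problems exactly when $H_k\to\infty$ and $\sum H_k^{-2}=\infty$. The Huber and squared hinge losses are already worst cases. Greedy logistic boosting has the same critical exponent, and shrinkage alone gives no general guarantee. We have not determined the exact criterion for nonmonotone caps, or for the logistic and exponential losses individually. The rates for $\beta\ge2/3$ are also outside our results.

---

**Organization of the Appendix.** Appendices A–D prove the results of Sections 3–6, in that order.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Suppose that $h_mS_m\le K$ for some $K\ge1$ and infinitely many $m$. For such an $m$, let $m'$ be the first index with $S_{m'}\ge2S_m$. For $m\le k<m'$, monotonicity gives $h_kS_k\le2K$. Hence
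$$\sum_{k=m}^{m'-1}\min\Big\{\frac1{S_k^2},\frac{h_k}{S_k}\Big\}\ge\frac1{2K}\sum_{k=m}^{m'-1}\frac{h_k}{S_k}\ge\frac1{2K}\cdot\frac{S_{m'}-S_m}{2S_m}\ge\frac1{4K}.$$
The series of minima therefore diverges, and so does $\sum H_k^{-2}$.

In the remaining case $h_kS_k\to\infty$, which is equivalent to $h_kH_k\to\infty$. The minimum then equals $S_k^{-2}$ for large $k$. Both claims follow. ∎

### A.2 Proof of Theorem 1

Put $\Delta_k=R(f_k)-R(\bar f)$ and $a_k=\sup_{g\in\mathcal G}|D(f_k,g)|$. The sequence $\Delta_k$ is nonincreasing, and we may assume $\Delta_n>0$. By convexity,
$$\Delta_k\le D(f_k,\bar f-f_k)\le a_k\Big(B+\sum_{i<k}|\alpha_i|\Big)\le a_kS_k. \tag{6}$$
Under either rule, (2) gives
$$\Delta_k-\Delta_{k+1}\ge\max_{0\le\alpha\le h_k}\Big(\alpha a_k-\frac{\alpha^2}2\Big)\ge\frac12\min\{a_k^2,h_ka_k\}. \tag{7}$$
Since $\Delta_k\le\Delta$, it follows that
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac12\min\Big\{\frac1{S_k^2},\frac{h_k}{\Delta S_k}\Big\}.$$
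Summing proves (4). For nonincreasing caps satisfying (3), Lemma 1 shows that the bound tends to zero for every $\bar f$. ∎

## B Omitted Proofs in Section 4

### B.1 A Curve with Finite Memory

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$. For $t\ge0$, define
$$Z_t=\xi_0+\dots+\xi_{\lfloor t\rfloor}+(t-\lfloor t\rfloor)\xi_{\lfloor t\rfloor+1},\qquad c_t=\sqrt2\cos(2\pi Z_t).$$
Each $Z_t$ is uniform modulo one, so all $c_t$ have the same distribution, with mean zero. Since $|Z_t-Z_s|\le|t-s|$,
$$\|c_t\|=1,\qquad|c_t|\le\sqrt2,\qquad|c_t-c_s|\le9|t-s|,\qquad1-\langle c_t,c_s\rangle\le41(t-s)^2. \tag{8}$$
Also $\langle c_t,c_s\rangle=\mathbb E\cos(2\pi(Z_t-Z_s))<1$ for $s\ne t$.

If $s\ge t+2$, then $\xi_{\lfloor t\rfloor+2}$ occurs in $Z_s$ with coefficient one and does not occur in $Z_t$. Thus
$$c_s\text{ and }c_t\text{ are independent, hence orthogonal, when }s\ge t+2. \tag{9}$$

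### B.2 Proof of Proposition 1

**Step 1: The objective.** Take a probability space carrying the $\xi_i$, a uniform $\omega\in\mathbb Z_4$, fair bits $b_k\in\{0,1\}$ for $k\ge-2$, and a fair sign $\sigma$, all independent. The carrier, key and lock regions are three copies of this space.

A *state* is a triple $(x,w,z)$ of functions on these regions. Adding a learner adds its three restrictions to the state. We analyze the objective
$$\Phi(x,w,z)=\mathbb EQ(x)+\mathbb EW(w)+\mathbb EW(z),$$
where $Q$ and $W$ are nonnegative, convex and differentiable, and
$$Q(s)=s^2/2\ \ \text{for }|s|\le1/2,\qquad W(s)=(s_-)^2/2\ \ \text{for }|s|\le1. \tag{10}$$
The function $Q$ may depend on the sample point. Step 7 realizes $\Phi$ as a multiple of an excess Huber risk.

**Step 2: The intended states.** Put
$$p=1/8,\qquad t_k=\ln S_k,\qquad d_k=10^5\rho^2/S_k,\qquad K_k=\{\omega\equiv k\ (\mathrm{mod}\ 4),\ b_k=1\}.$$
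Each $K_k$ has probability $p$, and any four consecutive sets are disjoint. By (5),
$$d_k\le10^{-7}u_k,\qquad\sum_{k\le n}d_k^2\le\rho^2/100. \tag{11}$$
State $k$ is defined by
$$x_k=\rho_kc_{t_k},\qquad w_k=-d_k\mathbf 1_{K_k}+\frac{u_k}2\mathbf 1_{K_{k-1}}+\frac{u_k}4\mathbf 1_{K_{k-2}},\qquad z_k=u_kb_k.$$
Here $\rho_0=\rho$. With $\kappa_k=\langle c_{t_k},c_{t_{k+1}}\rangle$, we let $\rho_{k+1}$ be the larger root of
$$\rho_{k+1}^2-\kappa_k\rho_k\rho_{k+1}+pd_{k+1}^2=0. \tag{12}$$

We check by induction that $0.9\rho\le\rho_k\le\rho$. Since $t_{k+1}-t_k\le u_k/S_k$, (8) gives $1-\kappa_k\le41(u_k/S_k)^2$. Hence $\kappa_k\rho_k\ge\rho/2$, and the root is real by (11). Using $\sqrt{a^2-b}\ge a-b/a$ for $a>0$ and $0\le b\le a^2$, we get
$$0\le\rho_k-\rho_{k+1}\le41\rho\,(u_k/S_k)^2+d_k^2/(2\rho). \tag{13}$$
Now $\sum(u_k/S_k)^2\le2\sum(S_k^{-1}-S_{k+1}^{-1})\le2/B$. The total decrease is thus at most $82\rho/B+\rho/200<0.1\rho$, which closes the induction.

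All the states lie in the ranges of (10). At state $k$, therefore,
$$\Phi=\tfrac12\rho_k^2+\tfrac12pd_k^2, \tag{14}$$
and a learner with restrictions $(g^C,g^K,g^L)$ has slope
$$-\langle x_k,g^C\rangle+d_k\,\mathbb E[g^K\mathbf 1_{K_k}]. \tag{15}$$

**Step 3: The learners.** For $j<n$, let $g_j$ be state $j+1$ minus state $j$, divided by $u_j$. On the carrier, (8), (11) and (13) give
$$|g_j^C|\le\frac{9\rho}{S_j}+\frac{\sqrt2(\rho_j-\rho_{j+1})}{u_j}\le\frac{10\rho}{S_j}. \tag{16}$$
On the lock region, $g_j^L=(u_{j+1}/u_j)b_{j+1}-b_j$. On the key region, $g_j$ vanishes outside four sets:

| Set | Value of $g_j^K$ | Range |
|---|---|---|
| $K_{j+1}$ | $-d_{j+1}/u_j$ | $[-0.01,\,0]$ |
| $K_j$ | $(u_{j+1}/2+d_j)/u_j$ | $[0.45,\,0.51]$ |
| $K_{j-1}$ | $u_{j+1}/(4u_j)-1/2$ | $[-0.275,\,-0.25]$ |
| $K_{j-2}$ | $-1/4$ | $\{-0.25\}$ |

Let $f^*=(-x_0,d_0,0)$ and $g^\pm=f^*/B\pm(0,0,\sigma)$. The class $\mathcal G$ consists of the $g_j$ and $g^\pm$, all bounded by one. Adding $f^*=\frac B2(g^++g^-)$ to state $0$ gives $\Phi=0$.

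We claim that
$$|\langle x_k,g^C\rangle|\le d_k/1000\qquad\text{for all }k\text{ and }g\in\mathcal G. \tag{17}$$
For $g_j$, the inner product vanishes by (9) if $t_k\ge t_{j+1}+2$. Otherwise $S_k<e^2S_{j+1}\le8S_j$, and (16) bounds it by $80\rho^2/S_k$. For $g^\pm$, it is at most $\rho^2/B$ and vanishes unless $S_k<e^2B$. This proves (17).

**Step 4: The line search.** By (15) and (12), the slope of $g_k$ at state $k+1$ is
$$-u_k^{-1}\big(\langle x_{k+1},x_{k+1}-x_k\rangle+pd_{k+1}^2\big)=0. \tag{18}$$
Near that state, the contribution of $K_{k+1}$ is strictly convex along $g_k$. Hence $\alpha=u_k$ is the unique unrestricted minimizer along $g_k$ from state $k$.

Equation (18) also gives $\rho_k^2-\rho_{k+1}^2=\|x_k-x_{k+1}\|^2+2pd_{k+1}^2$. By (14), the gain of this step is at least
$$\tfrac12p\,(d_k^2+d_{k+1}^2)\ge0.9\,pd_k^2. \tag{19}$$

**Step 5: Gradient selection.** At state $k$, (15) and (17) show that $g_k$ has slope at least $0.44\,pd_k$.

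Let $j\ne k$. Exactly one of the four sets in the table meets $K_k$. If that set is $K_k$ itself, then $|g_j^K|\le0.275$ on it. Otherwise it meets $K_k$ in probability $p/2$, and $|g_j^K|\le0.51$. In both cases, the absolute slope of $g_j$ is at most $0.29\,pd_k$.

The same bound holds for $g^\pm$, whose key value is $d_0/B$. The gradient rule therefore selects $g_k$.

**Step 6: Greedy selection.** At state $k$, the learner $g_{k-1}$ has no positive gain, by (18). Consider a step $\alpha g$ with $\alpha\ne0$ and $g\notin\{g_{k-1},g_k\}$. On an event of probability at least $1/8$, it makes the lock value at most $-0.9|\alpha|$:

- for $g_j$ and $\alpha>0$, take $b_j=1$ and $b_{j+1}=b_k=0$;
- for $g_j$ and $\alpha<0$, take $b_{j+1}=1$ and $b_j=b_k=0$;
- for $g^\pm$, take $b_k=0$ and the appropriate value of $\sigma$.

The tangent to $W$ at $-\lambda$ gives $W(s)\ge-\lambda s-\lambda^2/2$ for $0\le\lambda\le1$. Take $\lambda=d_k/100$. The key term can decrease by at most its current value, and the carrier term by at most $|\alpha|d_k/1000$. The total gain is therefore at most
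$$\frac12pd_k^2+\frac{|\alpha|d_k}{1000}-\frac18\Big(0.9\lambda|\alpha|-\frac{\lambda^2}2\Big)\le0.51\,pd_k^2.$$
By (19), the greedy rule also selects $u_kg_k$. Both rules thus follow the intended states, and $\Phi\ge0.405\rho^2$ throughout.

**Step 7: Realization by the Huber loss.** Give the carrier, key and lock regions probabilities $1/5$, $2/5$ and $2/5$. Identify a predictor $f$ with the state $(x_0,w_0,z_0)+f$.

On the carrier, let $Y=-x_0$, so that $Q=\operatorname{hub}$. On the key region, let $Y$ equal $-w_0-1$ or $-w_0+2$ with equal probabilities. The conditional risk is then $1+W(w)/2$, where
$$W(s)=\operatorname{hub}(s+1)+\operatorname{hub}(s-2)-2.$$
This function satisfies (10). Treat the lock region in the same way, using $z_0$. Then $|Y|\le3$ and $R(f)-R(f^*)=\Phi/5$. ∎

### B.3 Proof of Theorem 2

Theorem 1 gives (a)⇒(b), and (b) implies (c) and (d). Assume that (a) fails.

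If $H_k$ is bounded, take $Y=1$ and a single constant learner so small that $|f_k|\le1/2$ for all $k$. Both losses stay at least $1/8$, while their infimum is zero. We may therefore assume that $H_k\to\infty$ and $\sum H_k^{-2}<\infty$.

**A slowly varying minorant.** Let $\tilde h_k=h_k/\max\{1,h_0\}$. Its partial sums are at most $k$, so Lemma 1 gives $\tilde h_k\ge1/k$ for large $k$. Define
$$u_k=\inf_{i\ge0}(10/9)^i\,\tilde h_{k+i}.$$
This sequence is positive and nonincreasing, with $u_k\le\min\{1,h_k\}$ and $u_{k+1}\ge0.9u_k$.

For large $k$, every term with $i>k$ is at least $(10/9)^i/(2i)\ge1$. Hence $u_k\ge\tilde h_{2k}$, and
$$U_k:=\sum_{i<k}u_i\ge\frac12\sum_{i<2k}\tilde h_i-O(1).$$
It follows that $\sum U_k^{-2}<\infty$, and Lemma 1 gives $u_kU_k\to\infty$. As $B\to\infty$, therefore,
$$\inf_ku_k(B+U_k)\to\infty,\qquad\sum_k(B+U_k)^{-2}\to0.$$
Condition (5) holds with $n=\infty$, $\rho=1/4$ and large $B$. Proposition 1 refutes (c), with excess risk at least $1/200$.

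**The squared hinge loss.** Choose $m$ with $H_m\ge8$. Build the states and learners above for the shifted caps $(h_{m+k})_{k\ge0}$. Give each of the three regions probability $\eta\le1/6$. Put the remaining probability on one extra point, where these learners vanish.

On the carrier, let $Y\in\{\pm1\}$ have conditional mean $-x_0$. Elsewhere let $Y=1$. For $|f|\le1$, the conditional excess risk on the carrier is $(f+x_0)^2/2$. Thus (10) holds with $x=f+x_0$ on the carrier, $w=f-1$ on the key and $z=f-1$ on the lock.

State $0$ corresponds to $F=(0,1+w_0,1+z_0)$, which we extend by the value $1$ at the extra point. Add $g^\circ=F/H_m$ to the class. We have $0\le g^\circ\le1/4$, and $F+f^*$ is a Bayes predictor in the span.

We show that the first $m$ rounds lead to $F$. Put $\gamma=h_{m-1}/H_m$, and suppose that $f_k=H_kg^\circ$ with $k<m$. Increasing the coefficient of $g^\circ$ raises the loss at no point. The extra point alone gives slope at least $\gamma/(2H_m)$ and full-step gain at least $\gamma^2/4$. Every other learner has absolute slope at most $3\eta$ and gain at most $3\eta h_0$. For small $\eta$, both rules select $g^\circ$. They take the full step because the risk decreases strictly along it.

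At any subsequent state $k$, in the units of $\Phi$, the learner $g^\circ$ has slope at most $pd_k/4$ and gain at most $pd_k^2/2$. Steps 5 and 6 show that it is never selected again. This refutes (d).

Finally, at state $k$ the predictor on the carrier is $x_k-x_0$. For large $k$, (9) shows that the event $\{1/4\le-c_{t_0}\le1/2,\ c_{t_k}\le-1\}$ has a fixed positive probability. On this event, $\mathbb E[Y\mid X]\ge\rho/4$ and the prediction is negative. The excess classification error is thus bounded away from zero. ∎

### B.4 Proof of Corollary 1

Take $u_k=(k+10)^{-\beta}$ in Proposition 1. Then $S_k\asymp(k+10)^{1-\beta}$. The right side of (5) has order $1$, $1/\log n$ and $n^{1-2\beta}$ in the three cases. This proves the lower bounds.

The first upper bound is immediate, and the second follows from (4). The third is the recursion of [4, Lemma 4.2]. With $S_k=B+H_k$, taking $\alpha=h_k$ in (7) gives, as long as the gaps are positive,
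$$\Delta_{k+1}\le(1-h_k/S_k)\Delta_k+h_k^2/2.$$
Hence $S_{k+1}\Delta_{k+1}\le S_k\Delta_k+S_{k+1}h_k^2/2$. Summing gives $\Delta_n=O(n^{\beta-1}n^{2-3\beta})=O(n^{1-2\beta})$. ∎

### B.5 Proof of Corollary 2

Assume (3) and $\ell(Y,0)\le M$. Let $\hat R$ be the empirical risk. For fixed $\bar f$, Theorem 1 gives $\hat R(\hat f_{k_n})\le\hat R(\bar f)+o(1)$, uniformly over samples. On $[-H,H]$, the loss is $(\sqrt{2M}+H)$-Lipschitz. Symmetrization and the contraction inequality [18] give
$$\mathbb E\sup_{\|f\|_1\le H}\big(R(f)-\hat R(f)\big)\le2(\sqrt{2M}+H)H\,\mathfrak R_n.$$
Taking $H=H_{k_n}$ proves consistency.

Conversely, if $H_k$ is bounded, the first example of Appendix B.3 applies to every sample. Otherwise assume $\sum H_k^{-2}<\infty$. Choose $1\ge\eta_k\downarrow0$ so slowly that $\sum(\eta_kH_k)^{-2}<\infty$. The caps $\eta_kh_k$ have partial sums at least $\eta_kH_k$, so we can build the Huber problem of Appendix B.3 for them.

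Multiply each $g_k$ by $u_k/h_k\le\eta_k$. Under the caps $h_k$, the intended increments are still allowed. They remain the unique greedy choices, because Step 6 covers all real coefficients. Now $\mathcal G\cup\{0\}$ is compact in the supremum norm, so $\mathfrak R_n\to0$.

Suppose that $\|\hat f_k-f_k\|_\infty\to0$ in probability. The allowed increments $v$ form a compact set, and the Huber loss is Lipschitz. Hence $\hat R(\hat f_k+v)\to R(f_k+v)$ uniformly in $v$, in probability. The limit has a unique minimizer, so $\|\hat f_{k+1}-f_{k+1}\|_\infty\to0$ in probability.

This holds for every fixed $k$ by induction, and therefore along some $k_n\to\infty$ slow enough that $(1+H_{k_n})^2\mathfrak R_n\to0$. Along that sequence, the expected excess risk is at least $1/200-o(1)$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 3, Part 1

**Step 1: The problem.** Put $\gamma=\beta/(1-\beta)<1$. Choose $r\ge8$ so large that $\theta=\ln2/\ln r$ satisfies
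$$2\theta+(1+\theta)^2+\gamma(1+\theta)<2. \tag{20}$$
For $j\ge0$, define
$$\tau_j=r^{-j-1},\qquad q_j=2^j+1,\qquad a_j=2^{-j-3}\tau_j=\tfrac14\tau_j^{1+\theta},\qquad L_j=2+\ln(1/a_j).$$
Let $M=15+2\sum_{j\ge0}2^{-j}L_j$ and $\delta=1/(1+e^M)$.

The cell $C_0$ has probability $1/2$, and $\mathbb P(Y=1\mid X)=\delta$ there. For $j\ge1$, the cells $C_j$ and $C_j'$ each have probability $\delta2^{-j-1}$. Labels are fair coins on $C_j$ and equal $1$ on $C_j'$. A function $\sigma$ takes the values $\pm1$ on equal halves of each $C_j$ with $j\ge1$, and vanishes on $C_0$. All learners vanish on the remaining probability mass. They are
$$g_j^\pm=\tau_j\big(q_{j+1}\mathbf 1_{C_{j+1}}-q_j\mathbf 1_{C_j}\big)\pm\tfrac12\sigma\mathbf 1_{C_j}\ \ (j\ge0),\qquad e_j=\mathbf 1_{C_j\cup C_j'}\ \ (j\ge1),\qquad g^*=\eta\mathbf 1_{C_0},$$
with $\eta\in(0,1]$ chosen below.

These learners are bounded by one. At most five are nonzero at any point, so a pseudo-shattered set of size $d$ satisfies $2^{d-1}\le5$, and $d\le3$. In each round the best gain is attained, because the supports have probabilities tending to zero.

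Write a predictor as $m_0-M$ on $C_0$, as $m_j+\sigma o_j$ on $C_j$, and as $n_j$ on $C_j'$. Its risk is a constant plus $\delta\Phi/2$, where
$$\Phi=\psi_0(m_0)+\sum_{j\ge1}2^{-j}\Big[\mathbb E_\sigma\psi(m_j+\sigma o_j)+\ln(1+e^{-n_j})\Big].$$
Here $\psi_0\ge\psi_0(0)=0$, and $\psi_0'(m)=e^m/(1-\delta+\delta e^m)-1$ is at least $1/2$ for $m\ge2$. The even function $\psi(s)=\ln\cosh(s/2)$ satisfies
$$\psi(s)\ge|s|/2-\ln2,\qquad \tfrac12-e^{-s}\le\psi'(s)<\tfrac12,\qquad\psi''(s)\ge e^{-|s|}/4.$$
Let $P$ be the initial value of $\Phi$, which does not depend on $\eta$. We measure gains in units of $\Phi$, so their sum is at most $P$.

**Step 2: Invariants.** Every greedy run satisfies $|o_j|\le1/2$. Indeed, $g_j^+$ and $g_j^-$ differ only in their effect on $o_j$, and $\Phi$ is even and strictly convex in $o_j$. A selected step therefore changes $|o_j|$ to $\big||o_j|-|\alpha|/2\big|$.

We also have $n_j\ge0$, because $\Phi$ decreases strictly along $e_j$ wherever $n_j\le0$.

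Let $V_j$ be $\tau_j$ times the sum of the coefficients of $g_j^+$ and $g_j^-$. Then
$$m_j/q_j\ge V_{j-1}-V_j\ \ (j\ge1),\qquad m_0\ge M-2V_0-\eta H_k,\qquad|V_j|\le\tau_jH_k. \tag{21}$$

**Step 3: Loaded cells.** Call $C_j$ *loaded* if $m_j\ge L_j$. For a loaded cell with $j\ge1$, we have $\psi'\in[\frac12-a_j,\frac12]$ on $C_j$ throughout the step $h_kg_j^+$. Along that step, $\Phi$ decreases at rate at least
$$\tau_j(1+2^{-j})\big(\tfrac12-a_j\big)-\tfrac12\tau_j(1+2^{-j-1})-a_j/4\ge a_j.$$
For $j=0$, the rate is at least $\tau_0/4\ge a_0$. Thus round $k$ gains at least $a_jh_k$ whenever one of $C_0,\dots,C_j$ is loaded.

Let $k_j$ be the first time at which none of these cells is loaded. The sequence $k_j$ is nondecreasing, and
$$H_{k_j}\le P/a_j. \tag{22}$$

Fix $j$ large enough that $\sum_{i>j}2^{-i}L_i<1$. Consider a round $k<k_{j+1}$ that starts with $V_j\ge6$. Put $\bar H=P/a_{j+1}$, and let $N>j$ be the first index with $\tau_N\bar H\le1$. By (21) and (22),
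$$\sum_{j<i\le N}m_i/q_i\ge V_j-V_N\ge5,$$
so one of these cells is loaded. Moreover, $(k+1)^{1-\beta}\le H_{k+1}\le\bar H$, so $h_k\ge\bar H^{-\gamma}$. The round therefore gains at least
$$G_j:=a_N\bar H^{-\gamma}\asymp\tau_j^{(1+\theta)^2+\gamma(1+\theta)}. \tag{23}$$
The implied constants do not depend on $j$ or $\eta$.

**Step 4: Backward steps.** Suppose that such a round decreases $V_j$, so it uses $\alpha g_j^\pm$ with $\alpha<0$. We claim that $|m_j|\le L_j':=2+(j+4)\ln2$ at its start.

If $m_j>L_j'$, compare it with the step $-\alpha g_j^\mp$, which gives the same $o_j$ and a larger $V_j$. Between the two resulting predictors,
$$\frac{\partial\Phi}{\partial V_j}\le-(1+2^{-j})\big(\tfrac12-2^{-j-4}\big)+\tfrac12(1+2^{-j-1})<0.$$
The alternative is strictly better, a contradiction.

If $m_j<-L_j'$, the absolute slope of $g_j^\pm$ is at most $2\tau_j+2^{-j}/64<2^{-j}/4$. The step $h_ke_j$ gains at least $2^{-j}h_k/4$, again a contradiction.

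It follows that the second derivative of $\Phi$ along the selected step is at least
$$\lambda_j:=2^{-j}e^{-L_j'-2}/16\asymp\tau_j^{2\theta}.$$
Since $\alpha$ minimizes over an interval containing zero, its gain $G$ satisfies $G\ge\lambda_j\alpha^2/2$. Combining this with $G\ge G_j$ gives $|\alpha|\le G\sqrt{2/(\lambda_jG_j)}$. All such rounds together therefore decrease $V_j$ by at most
$$\varepsilon_j:=P\tau_j\sqrt{2/(\lambda_jG_j)}.$$
By (20) and (23), the sequence $\varepsilon_j$ is summable.

**Step 5: Nonconvergence.** Choose $J\ge1$ with $\sum_{j\ge J}\varepsilon_j\le1$ and $\sum_{i>J}2^{-i}L_i<1$. Set $\eta=\min\{1,a_J/P\}$. At time $k_J$, (21) and (22) give
$$V_J\ge\frac{M-1}2-\sum_{i\le J}2^{-i}L_i=7+\sum_{i>J}2^{-i}L_i.$$
Between $k_j$ and $k_{j+1}$, rounds starting with $V_j\ge6$ decrease $V_j$ by at most $\varepsilon_j$ in total. At time $k_{j+1}$, the cell $C_{j+1}$ is not loaded, so $V_{j+1}\ge V_j-2^{-j-1}L_{j+1}$. By induction, $V_j\ge6$ throughout $[k_j,k_{j+1}]$ for every $j\ge J$.

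In particular, $\tau_jH_{k_j}\ge6$, so $k_j\to\infty$. At time $k_j$, summing (21) gives $\sum_{i>j}2^{-i}|m_i|\ge V_j\ge6$. Hence $\Phi\ge3-\ln2$ at these times, and at all times by monotonicity. The predictor $-M\mathbf 1_{C_0}\in\operatorname{span}\mathcal G$ has $\Phi=\ln2$, so the run does not converge. ∎

### C.2 Proof of Theorem 3, Part 2

We compare the gain with the product of slope and step length, as in [7, 12]. Use the notation of Appendix A.2, and let $h_k\le\bar h$. Orient $g_k$ so that $\varphi(s)=R(f_k+sg_k)$ has $\varphi'(0)=-a_k$. We may assume $a_k>0$, so $\alpha_k>0$.

The logistic loss satisfies $|\varphi'''|\le\varphi''$, and line search gives $\int_0^{\alpha_k}\varphi''\le a_k$. Therefore $\varphi''\le e^{\bar h}a_k/\alpha_k$ on $[0,\alpha_k]$. Testing $s=e^{-\bar h}\alpha_k$ shows that the gain is at least $e^{-\bar h}a_k\alpha_k/2$.

Suppose that $\Delta_k\ge\varepsilon>0$ for all $k$, and put $s_k=B+\sum_{i<k}\alpha_i$. By (6), $a_k\ge\varepsilon/s_k$. The gains are summable, so $\sum\alpha_k/s_k<\infty$, and hence $s_k$ is bounded. Then $\inf_ka_k>0$, and (7) contradicts $\sum h_k=\infty$. ∎

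## D Omitted Proofs in Section 6

### D.1 Proof of Theorem 4

If $\sum\nu_k<\infty$, take the single learner $g=1$ and labels with mean $1/2$. Then $\frac12-f_k=\frac12\prod_{i<k}(1-\nu_i)$ has a positive limit. Assume from now on that $\sum\nu_k=\infty$.

**The carrier.** Put $T_k=10^4+\sum_{i<k}\nu_i$ and $t_k=\ln T_k$. By Appendix B.1, the number $\chi_k=1-\langle c_{t_k},c_{t_{k+1}}\rangle$ lies in $(0,41\nu_k^2/T_k^2]$. Since $\chi_k\le\nu_k^2/8$, the intermediate value theorem gives $\epsilon_k\in[0,4\chi_k/\nu_k]$ with
$$\epsilon_k^2+(2-\nu_k)(1-\epsilon_k)\chi_k=\nu_k\epsilon_k.$$
Define
$$\rho_0=\tfrac14,\qquad\rho_{k+1}=(1-\epsilon_k)\rho_k,\qquad x_k=\rho_kc_{t_k},\qquad v_k=x_{k+1}-x_k\ne0.$$
The equation for $\epsilon_k$ says precisely that
$$\langle x_k+v_k/\nu_k,\ v_k\rangle=0. \tag{24}$$
Also $\sum\epsilon_k\le164\sum\nu_k/T_k^2<0.1$, so $\rho_k\ge0.9\rho_0$. By (8), $|v_k|\le10^{-3}\nu_k$, and hence $|x_k+v_k/\nu_k|<1/2$.

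**The problem.** The carrier has probability $1/2$ and conditional label mean $-x_0$. As in Appendix B.3, its conditional excess risk is $x^2/2$ whenever $x=f+x_0$ satisfies $|x|\le1/2$. Add cells $C_j$, $j\ge0$, with probability $2^{-j-2}$ and label $1$.

Let $N(j)$ be the last index $i$ with $t_i<t_{j+1}+2$, and put $A_j=2^{N(j)}$. The learner $g_j$ equals $1$ on $C_j$, equals $v_j/A_j$ on the carrier, and vanishes elsewhere.

**The run.** We show by induction that $f_k=\sum_{j<k}A_jg_j$. At this predictor, $C_j$ contributes slope $2^{-j-2}$ to $g_j$ if $j\ge k$, and zero otherwise. By (9), the carrier contributes zero when $k>N(j)$. In all cases, its contribution has absolute value at most $10^{-3}2^{-\max\{j,k\}}$. The gradient rule therefore selects $g_k$.

By (24), the unique line minimizer is $\alpha_k^*=A_k/\nu_k>1$. The shrunk step is $A_k$, as claimed. Hence the excess over the Bayes risk is always at least $\rho_k^2/4>0.01$.

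Finally, average $m$ iterates whose times $t_k$ are pairwise at least two apart and whose indices are at least $K$. By (9), the excess risk of this average is at most $1/(64m)+2^{-K}$. The infimum over $\operatorname{span}\mathcal G$ therefore equals the Bayes risk, and the run does not converge. ∎
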